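# A One-Tail Proof of the Margin Bound for Dual Encoder Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projections turn sparse query and document vectors into short dense ones, at the risk of reversing a ranking. Luan et al. (2021) bound this risk in terms of the encoding dimension and the normalized margin, relying on a two-sided Johnson–Lindenstrauss estimate. We give a short, self-contained proof that needs only the easier of its two sides. For random signs, the error in an inner product is dominated, coefficient by coefficient, by the error in a single squared norm. This removes the lower-tail analysis, the polarization step, and the union bound. The proof covers Rademacher and Gaussian projections at every margin, with the original exponent and a leading constant of 1 in place of 4.

## 1 Introduction

A dense retriever must fit each document into a fixed number of coordinates. How many does it need to reproduce the decisions of a bag-of-words model? The central theoretical result of Luan et al. (2021, Lemma 1) answers this question for random projections to $\mathbb R^k$: two documents separated by normalized margin $\epsilon$ are misranked with probability at most

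$$
4\exp\Big(-\frac k2\big(\epsilon^2/2-\epsilon^3/3\big)\Big). \tag{1}
$$

Their guarantees on embedding size, recall, and Boolean retrieval all follow from (1).

The published derivation is brief because it imports two results: the norm concentration bound of Achlioptas (2003), and its transfer to inner products (Ben-David et al., 2002). The transfer uses the polarization identity

$$
4\langle Ax,Ay\rangle=\|A(x+y)\|^2-\|A(x-y)\|^2,
$$

so one must show both that the first norm is rarely too small and that the second is rarely too large. The upper tail comes from a well-known one-line estimate. The lower tail takes a separate argument, with a fourth-moment bound, Taylor estimates, and another Chernoff calculation, even in the streamlined treatment of Garivier and Pilliat (2025).

We show that the one-line estimate suffices. In place of $x+y$ and $x-y$, we use the single vector with coordinates $z_i=\sqrt{(x_i^2+y_i^2)/2}$. The Cauchy–Schwarz inequality in the plane then reduces the problem to the upper-tail estimate for $z$.

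We begin with the ranking bound and its consequences (§2). Next, for completeness, we treat the deterministic statement about multi-vector encodings that Luan et al. label Theorem 1 (§3). We then compare the argument with earlier proofs (§4). Full proofs are in Appendix A, and none of them cites a concentration inequality.

## 2 Bounding ranking errors

Queries and documents are vectors in $\mathbb R^v$, and document $d$ has score $\langle q,d\rangle$ for query $q$. After compression by $A\in\mathbb R^{k\times v}$, its score becomes $\langle Aq,Ad\rangle$.

### 2.1 Random projections

Throughout, the entries of $\sqrt k\,A$ are independent. They are either all uniform on $\{-1,1\}$ (a **Rademacher embedding**) or all standard normal (a **Gaussian embedding**).

**Definition 2.1** (Luan et al., 2021). When $\langle q,d_1\rangle>\langle q,d_2\rangle$, the **normalized margin** is

$$
\mu(q,d_1,d_2)=\frac{\langle q,d_1-d_2\rangle}{\|q\|\,\|d_1-d_2\|}.
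$$

Write $h(\epsilon)=\epsilon-\ln(1+\epsilon)$.

**Theorem 1.** *Let $\mu(q,d_1,d_2)=\epsilon>0$, and let $A$ be a Rademacher or Gaussian embedding. The error probability $\beta=\Pr(\langle Aq,Ad_2\rangle\ge\langle Aq,Ad_1\rangle)$ satisfies*

$$
\beta\le e^{-kh(\epsilon)/2}\le\exp\Big(-\frac k2\big(\epsilon^2/2-\epsilon^3/3\big)\Big).
$$

The proof (§A.2) is one application of Markov's inequality, using the following estimate for a single row (proved in §A.1).

**Lemma 1.** *Let $x,y\in\mathbb R^v$ be unit vectors, and let $a$ be a vector of independent uniform signs or of independent standard normals. For $0\le t<1/2$,*

$$
\mathbb E\,e^{t(\langle x,y\rangle-\langle a,x\rangle\langle a,y\rangle)}\le\frac{e^{-t}}{\sqrt{1-2t}}.
$$

The theorem gives a convenient sufficient dimension (§A.3):

**Corollary 1.** *In the setting of Theorem 1, if $0<\delta<1$ and $k\ge8\epsilon^{-2}\ln(1/\delta)$, then $\beta\le\delta$.*

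The corresponding threshold in Luan et al. is $12\epsilon^{-2}\ln(4/\delta)$.

**On the sharpness of the estimates.** Lemma 1 is an equality when $a$ is Gaussian and $y=-x$, so its right-hand side is the best one that does not depend on $x$ and $y$. We do not claim that the exponent in Theorem 1 is optimal. A better one is known for Gaussian embeddings alone (§4).

#### 2.1.1 Recall in a collection

The pairwise bound also controls how far a target document can fall in a ranked list.

**Corollary 2.** *Let $\mathcal D$ be a finite collection with $\mu(q,d_1,d)>0$ for every $d\in\mathcal D$. Fix an integer $1\le r\le|\mathcal D|$, and let $\epsilon$ be the $r$-th smallest of these margins, counted with multiplicity. If $R$ counts the $d\in\mathcal D$ with $\langle Aq,Ad\rangle\ge\langle Aq,Ad_1\rangle$, then*

$$
\Pr(R\ge r)\le(|\mathcal D|-r+1)\,e^{-kh(\epsilon)/2}.
$$

See §A.4 for the proof.

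#### 2.1.2 Application to Boolean scoring

For binary vectors, the margin is controlled by the number of distinct terms.

**Corollary 3.** *Let $q,d_1,d_2\in\{0,1\}^v$ satisfy $\langle q,d_1\rangle>\langle q,d_2\rangle$, with $\|q\|^2\le L_Q$ and $\|d_1\|^2,\|d_2\|^2\le L_D$. If $0<\delta<1$ and $k\ge16L_QL_D\ln(1/\delta)$, then $\beta\le\delta$.*

This recovers the linear dependence on document length, for which Luan et al. require $k\ge24L_QL_D\ln(4/\delta)$. The proof appears in §A.5.

## 3 Margins of multi-vector encodings

A multi-vector encoder stores several vectors per document. Luan et al. model these as orthogonal segments of the sparse vector, and show that passing to the segment that matches the query cannot reduce the margin.

**Theorem 2** (Luan et al., 2021, Theorem 1). *Suppose $\langle q,d_1\rangle>\langle q,d_2\rangle$. For $\ell=1,2$, let $d_\ell=\sum_{j=1}^m d_\ell^{(j)}$, where segments with different indices $j$ are orthogonal, both within and across documents. If $\langle q,d_1^{(i)}\rangle=\langle q,d_1\rangle$ and $\langle q,d_2^{(i)}\rangle\le\langle q,d_2\rangle$, then*

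$$
\mu(q,d_1^{(i)},d_2^{(i)})\ge\mu(q,d_1,d_2).
$$

*Remark.* The proof in §A.6 is their Pythagorean argument in condensed form, and we claim no new idea there. The link from a larger margin to a smaller sufficient dimension is Theorem 1 above.

## 4 Related work

The simplest earlier route that we know to a bound of the form (1), covering both embeddings, combines polarization with the elementary norm bound of Garivier and Pilliat (2025, §2.1). Their lower-tail exponent, $k(\epsilon^2/4-3\epsilon^3/16)$, is slightly weaker than (1) requires. The exact exponent comes from the similar calculation of Achlioptas (2003). The table compares that route with ours.

| Step | Via norm concentration | Here |
|---|---|---|
| Gaussian bound on $\mathbb E e^{t\langle a,z\rangle^2}$ | yes | yes |
| Fourth-moment bound | yes | no |
| Taylor bounds on $\mathbb E e^{-t\langle a,z\rangle^2}$ and its logarithm | yes | no |
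| Chernoff calculations | two | one |
| Reduction from inner products to norms | polarization and a union bound | comparison of coefficients |
| Gaussian entries | same argument | limit of signs |

Their argument applies to all 1-sub-Gaussian entries of variance one. Ours is tailored to the two distributions in (1).

The individual tools we use are classical. Linearizing a square with an auxiliary Gaussian, as in (3) below, appears in Wainwright (2019, Theorem 2.6) and in Garivier and Pilliat. Expanding an exponential into products of signs with nonnegative means is the standard proof of the first Griffiths inequality for Ising ferromagnets (Griffiths, 1967; Kelly and Sherman, 1968). Closest in spirit, Skorski and Temperoni (2023) use this positivity within a longer Schur-concavity argument, which dominates the moments of the Rademacher norm distortion by centered chi-square moments. Our contribution is the coefficientwise comparison of an inner product with one squared norm, and the resulting short proof. We have not found this reduction in earlier work.

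Other work studies projected inner products directly. Kabán (2015) gives dot-product bounds matching those for distances, so we do not present the smaller leading constant as new. For Gaussian embeddings, Durrant and Kabán (2013) determine the exact probability of a sign change, which is at most $e^{-k\epsilon^2/2}$. For sub-Gaussian entries, including signs, Kabán and Durrant (2017, Lemma 1.3) state the bound $e^{-k\epsilon^2/8}$. This matches Corollary 1, but does not imply (1) when $\epsilon<3/4$ and $k$ is large.

## 5 Conclusion

Polarization presents a ranking error as a contest between two norms, each needing its own tail estimate. For random signs, one comparison of coefficients replaces the two norms by one. The margin guarantees for random-projection dual encoders then follow from the exponential moment of a single squared Gaussian.

## A Proofs

### A.1 Lemma 1

*Proof.* First let $a$ be a vector of signs. Define the unit vector $z$ by $z_i=\sqrt{(x_i^2+y_i^2)/2}$. Since $a_i^2=1$,

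$$
\begin{aligned}
\langle x,y\rangle-\langle a,x\rangle\langle a,y\rangle&=-\sum_{i<j}(x_iy_j+y_ix_j)\,a_ia_j,\\
\langle a,z\rangle^2-1&=\sum_{i<j}2z_iz_j\,a_ia_j.
\end{aligned}
$$

By Cauchy–Schwarz in $\mathbb R^2$, we have $|x_iy_j+y_ix_j|\le2z_iz_j$.

Every monomial in the $a_i$ has mean $0$ or $1$. Hence $\mathbb E\exp(\sum_{i<j}c_{ij}a_ia_j)$ is an everywhere absolutely convergent power series in the $c_{ij}$ with nonnegative coefficients. Comparing term by term gives

$$
\mathbb E\,e^{t(\langle x,y\rangle-\langle a,x\rangle\langle a,y\rangle)}\le e^{-t}\,\mathbb E\,e^{t\langle a,z\rangle^2}. \tag{2}
$$

Let $g$ be a standard normal independent of $a$. Using $\mathbb E e^{sg}=e^{s^2/2}$ and $\cosh s\le e^{s^2/2}$,

$$
\mathbb E\,e^{t\langle a,z\rangle^2}
=\mathbb E\,e^{\sqrt{2t}\,g\langle a,z\rangle}
=\mathbb E\prod_i\cosh\big(\sqrt{2t}\,gz_i\big)
\le\mathbb E\,e^{tg^2}
=\frac1{\sqrt{1-2t}}. \tag{3}
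$$

Together, (2) and (3) prove the lemma for signs in every dimension.

For the Gaussian case, repeat each coordinate of $x$ and $y$ a total of $N$ times and divide by $\sqrt N$. This preserves their norms and inner product. Apply the sign case in $\mathbb R^{vN}$. As $N\to\infty$, the two linear forms converge jointly in law to their Gaussian counterparts by the central limit theorem. The integrand is nonnegative and continuous, so the bound passes to the limit by Fatou's lemma. ∎

### A.2 Theorem 1

*Proof.* Put $x=q/\|q\|$ and $y=(d_1-d_2)/\|d_1-d_2\|$, so that $\langle x,y\rangle=\epsilon$. An error is the event $k\langle Ax,Ay\rangle\le0$, and $k\langle Ax,Ay\rangle$ is a sum of $k$ independent copies of $\langle a,x\rangle\langle a,y\rangle$. Take $t=\epsilon/(2+2\epsilon)$, so that $1-2t=1/(1+\epsilon)$. Markov's inequality and Lemma 1 give

$$
\beta\le\Big(\mathbb E\,e^{-t\langle a,x\rangle\langle a,y\rangle}\Big)^k
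\le\left(\frac{e^{-t(1+\epsilon)}}{\sqrt{1-2t}}\right)^k
=e^{-kh(\epsilon)/2}.
$$

Finally,

$$
h(\epsilon)=\int_0^\epsilon\frac{s}{1+s}\,ds\ge\int_0^\epsilon(s-s^2)\,ds=\frac{\epsilon^2}2-\frac{\epsilon^3}3,
$$

which gives the second inequality. ∎

### A.3 Corollary 1

*Proof.* The margin is a cosine, so $\epsilon\le1$. Hence $h(\epsilon)\ge\int_0^\epsilon(s/2)\,ds=\epsilon^2/4$, and Theorem 1 gives $\beta\le e^{-k\epsilon^2/8}\le\delta$. ∎

### A.4 Corollary 2

*Proof.* This deduction and the next follow Luan et al. Sort $\mathcal D$ by increasing margin and discard the first $r-1$ documents. If $R\ge r$, one of the remaining $|\mathcal D|-r+1$ documents is misranked against $d_1$. Each has margin at least $\epsilon$, and $h$ is increasing on $[0,\infty)$, so Theorem 1 and a union bound give the claim. ∎

### A.5 Corollary 3

*Proof.* The score difference $\langle q,d_1-d_2\rangle$ is a positive integer, and $d_1,d_2$ differ in at most $2L_D$ coordinates. Thus $\mu(q,d_1,d_2)\ge(2L_QL_D)^{-1/2}$, and Corollary 1 applies. ∎

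### A.6 Theorem 2

*Proof.* Put $u=d_1-d_2$ and $w=d_1^{(i)}-d_2^{(i)}$. The hypotheses give $\langle q,w\rangle\ge\langle q,u\rangle>0$ and $w\perp(u-w)$. Therefore $0<\|w\|\le\|u\|$, and $\langle q,w\rangle/\|w\|\ge\langle q,u\rangle/\|u\|$. Divide by $\|q\|$. ∎
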